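# A Universal Generalized Linear Fractional Program for Multiobjective Optimization: Optimality Conditions, Duality and the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** For each $p\ge2$ we construct one vector function of $O(3^pp^2\log^2p)$ variables whose $p$ components are suprema of linear ratios over a compact index set, ratios $0/0$ being omitted. Every multiobjective problem with $p$ nonnegative objectives has the same upper image and efficient frontier as the minimization of this fixed function over a convex set. No convexity, continuity or semialgebraicity is assumed. With strictly positive denominators the construction gives exactly the interior of the upper image, and an example shows that the boundary cannot then be attained in general. We deduce a necessary and sufficient Kuhn-Tucker type condition in the new variables, together with duality theorems. Finally, every such reformulation with fixed quasiconvex objectives, and with feasible sets that grow with the outcome set, needs at least $2\cdot3^{p-1}-1$ variables.

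**Key words:** multiobjective generalized fractional programming, convexification, optimality conditions, duality theorems, quasi-helix

**Mathematics Subject Classification:** 90C29, 90C32, 90C46

## 1 Introduction

Let $p\ge2$. This paper compares an arbitrary multiobjective problem

$$\text{(VP)}\qquad \min\ G(x)=(G_1(x),\dots,G_p(x))^T,\quad x\in S,$$

with the multiobjective generalized linear fractional problem

$$\text{(LFP)}\qquad \min\ E(\xi)=(E_1(\xi),\dots,E_p(\xi))^T,\quad \xi\in X,$$

where

$$E_i(\xi)=\sup\left\{\frac{f_i(\xi,y)}{h_i(\xi,y)}:\ y\in Y,\ h_i(\xi,y)>0\right\}.$$

The assumptions are as follows.

(a) $S$ is any nonempty set and $G:S\to\mathbb R^p_+$ is any map. Real-valued objectives can be replaced by their exponentials.

(b) $X\subset\mathbb R^N$ is convex, and $Y$ is a compact subset of a Euclidean space.

(c) $f_i(\cdot,y)$ and $h_i(\cdot,y)$ are affine, with coefficients continuous in $y$.

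(d) On $X\times Y$ we have $f_i,h_i\ge0$, and $f_i=0$ wherever $h_i=0$. Each $E_i$ is finite on $X$.

We call (LFP) *positive* if every $h_i$ is positive on $X\times Y$. The suprema are then maxima over $Y$, and (LFP) is the model of Gao and Rong [1] with affine data and with their sign conditions imposed on $X$.

Optimality conditions for minimax problems with a compact index set go back to Schmitendorf [2]. Crouzeix, Ferland and Schaible [3] developed duality for the maximum of finitely many linear ratios. Later work weakened the convexity of the data, notably through the $(C,\alpha,\rho,d)$-convexity of Yuan et al. [4]. Gao and Rong [1] combined this notion with an Abadie type constraint qualification to treat several objectives. For problems with no convexity at all, the weighted sums of Geoffrion [5] are usually replaced by functions such as $\max_i(a_i-b_i)$, as in Gerth and Weidner [6] and Rubinov [7]. These functions span an infinite-dimensional space. Li [8] convexified smooth frontiers by a power transformation that depends on the problem, and [9, 10] treat polynomial problems by semidefinite hierarchies of growing size.

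We show that, in the objective space, the model of [1] with linear data already reproduces every problem (VP). The objective $E$ and the change of variables depend only on $p$, and only the convex set $X$ depends on the problem. The upper image is reproduced exactly by (LFP), and its interior by a positive (LFP) (Theorem 4.2). Among problem-independent reformulations, in the sense of Definition 2.2, the least number of variables is $3^{p+O(\log p)}$ (Theorem 5.3). The results are structural: $X$ may be as hard to describe as $G(S)$, and no efficient algorithm is claimed.

The construction uses two known ideas. One is the finite-dimensional quasi-helix of Kahane [11], see also Assouad [12] and Talagrand [13]. The other is multiplication by squared differences, a device from the study of sign-rank [14].

Section 2 collects definitions and lemmas. Section 3 gives the construction and the optimality conditions. Section 4 proves the reformulation and duality theorems, and Section 5 proves the lower bound.

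## 2 Preliminaries

The inequalities $a\le b$ and $a<b$ between vectors are componentwise. The *upper image* of (VP) is $G(S)+\mathbb R^p_+$, and its minimal points form the *efficient frontier*. The interior of the upper image is $G(S)+\operatorname{int}\mathbb R^p_+$. We write $N_X(\xi)$ for the normal cone of $X$ at $\xi$, and $C$ for absolute constants.

**Definition 2.1.** A point $\bar x\in S$ is *efficient* if $G(\bar x)$ lies on the efficient frontier. It is *weakly efficient* if no $x\in S$ has $G(x)<G(\bar x)$. For $M\ge1$ it is *$M$-properly efficient* [5] if, for all $x\in S$ and all $i$,

$$G_i(\bar x)-G_i(x)\le M\max_j\,(G_j(x)-G_j(\bar x))^+ .$$

**Definition 2.2.** A *universal lifting of dimension $N$* consists of a convex set $X_0\subset\mathbb R^N$, a map $E:X_0\to\mathbb R^p$ with quasiconvex components, and a convex set $X(O)\subset X_0$ for every nonempty open $O\subset(0,\infty)^p$, such that

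$$E(X(O))+\mathbb R^p_+=O+\mathbb R^p_+,\qquad X(O)\subset X(O')\ \text{ whenever } O\subset O'.$$

Two known results will be used.

**Lemma 2.3** ([1, Lemma 2.1]). *Let $A,D\subset\mathbb R^r$ be convex, with $A$ nonempty and compact. If $\max_{v\in A}v^Td\ge0$ for every $d\in D$, then a single $v\in A$ satisfies $v^Td\ge0$ for all $d\in D$.*

**Lemma 2.4** ([15]). *Let $Q\subset\mathbb R^p$ be open. If a set-valued map from $Q$ to the unit sphere of $\mathbb R^r$ has nonempty values and a graph closed in $Q\times\mathbb R^r$, then it has a Borel selection.*

The next lemma is a form of Kahane's theorem [11]. We include a proof with the dimension bound that we need.

**Lemma 2.5.** *For $0<\varepsilon\le1/3$ there are $n\le C\varepsilon^{-1}\log^2(1/\varepsilon)$ and a continuous map $z:\mathbb R\to\mathbb C^n$ such that*

$$(1-\varepsilon)|t-s|\le\|z(t)-z(s)\|^2\le(1+\varepsilon)|t-s|,\qquad s,t\in\mathbb R.$$

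*Proof.* Let $n\ge16$, $\eta=4(\log n)/n<1$ and $T=n\eta/2=2\log n$. For $j\in\mathbb Z$ put

$$\omega_j=e^{\eta j},\qquad Z_j(t)=\sqrt{\frac{\eta}{\pi\omega_j}}\,\big(e^{\mathrm i\omega_jt}-1\big).$$

Let the $r$th coordinate of $z$ be the sum of the $Z_j$ with $j\equiv r \pmod n$. These series converge locally uniformly.

Fix $\delta=|t-s|>0$ and put $x_j=\eta j+\log\delta$. Then

$$|Z_j(t)-Z_j(s)|^2=\delta\,\eta\,g(x_j),\qquad g(x)=\frac2\pi e^{-x}(1-\cos e^x).$$

The function $g$ satisfies $\int_{\mathbb R}g=1$, $0\le g(x)\le2e^{-|x|}$ and $|g'|\le3$.

For $k\in\mathbb Z$, the set $J_k=\{j:(2k-1)T\le x_j<(2k+1)T\}$ consists of $n$ consecutive integers, one in each residue class. Hence $z(t)-z(s)=\sum_k\zeta_k$, where

$$\|\zeta_k\|^2=\delta\,\eta\sum_{j\in J_k}g(x_j).$$

For $k\ne0$, summing a geometric series gives $\|\zeta_k\|^2\le4\delta e^{-(2|k|-1)T}$. Therefore $\sum_{k\ne0}\|\zeta_k\|\le C\sqrt\delta/n$. For $k=0$, comparison of the Riemann sum with the integral gives

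$$\big|\,\|\zeta_0\|^2/\delta-1\big|\le3n\eta^2+Ce^{-T}.$$

Thus $\big|\,\|z(t)-z(s)\|^2/\delta-1\big|\le C(\log^2n)/n$. This is at most $\varepsilon$ for some $n$ of the stated size. ∎

**Lemma 2.6.** *For $0<\varepsilon\le1/3$ there is a continuous function $\kappa_\varepsilon$ on $\mathbb R^2$ such that*

$$\begin{aligned} t-s&\le\kappa_\varepsilon(t,s)\le2(t-s) &&\text{if } t\ge s,\\ \varepsilon(s-t)&\le\kappa_\varepsilon(t,s)\le3\varepsilon(s-t) &&\text{if } t\le s.\end{aligned}\tag{2.1}$$

*The functions $\kappa_\varepsilon(\cdot,s)$, $s\in\mathbb R$, span a space of dimension at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$.*

*Proof.* Put $\kappa_\varepsilon(t,s)=\|z(t)-z(s)\|^2+(1-2\varepsilon)(t-s)$. Lemma 2.5 gives (2.1). As a function of $t$, this is a linear combination of $1$, $t$, $\|z(t)\|^2$ and the $2n$ real coordinates of $z(t)$. ∎

## 3 Optimality Conditions

We first construct the data of (LFP), and then characterize weak and proper efficiency for (VP).

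Let $\kappa=\kappa_{1/(3p)}$ and $Y=[0,1]^p$. For $a\in\mathbb R^p_+$ define $\hat a\in Y$ by $\hat a_i=a_i/(1+a_i)$, and put

$$w_i(a,y)=\kappa(\hat a_i,y_i)\prod_{l\ne i}(\hat a_l-y_l)^2,\qquad y\in Y.$$

Each $w_i$ is nonnegative, and it is positive when $\hat a_l\ne y_l$ for all $l$.

Consider the span of all the functions $a\mapsto w_i(a,y)$ and $a\mapsto\hat a_iw_i(a,y)$, with $y\in Y$ and $1\le i\le p$. Choose a basis $\varphi_1,\dots,\varphi_N$ and put $\varphi=(\varphi_1,\dots,\varphi_N)^T$. The map $\varphi$ is continuous. For each $l$, the squared factors span a space of dimension three. Lemma 2.6 therefore gives

$$N\le C\,3^pp^2\log^2p.\tag{3.1}$$

There are unique linear forms $f_i(\cdot,y)$ and $h_i(\cdot,y)$ on $\mathbb R^N$ such that, for all $a\in\mathbb R^p_+$,

$$h_i(\varphi(a),y)=(1-\hat a_i)\,w_i(a,y),\qquad f_i(\varphi(a),y)=\hat a_i\,w_i(a,y)=a_i\,h_i(\varphi(a),y).\tag{3.2}$$

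They are determined by their values at $N$ linearly independent vectors $\varphi(a)$, so their coefficients are continuous in $y$.

For $b\in\mathbb R^p_+$ define $c(b)\in\mathbb R^N$ by

$$c(b)^T\xi=\sum_{i=1}^p\frac{f_i(\xi,\hat b)-b_ih_i(\xi,\hat b)}{1+b_i}.\tag{3.3}$$

**Lemma 3.1.** *Let $a,b\in\mathbb R^p_+$. The number $c(b)^T\varphi(a)$ is negative if $a<b$, zero if $a_l=b_l$ for some $l$, and positive in all other cases.*

*Proof.* We have $(1-\hat a_i)(a_i-b_i)/(1+b_i)=\hat a_i-\hat b_i$. Hence (3.2) gives

$$c(b)^T\varphi(a)=\sum_{i=1}^p(\hat a_i-\hat b_i)\,w_i(a,\hat b).$$

If $a_l=b_l$ for some $l$, every term vanishes. Otherwise,

$$c(b)^T\varphi(a)=\prod_{l=1}^p(\hat a_l-\hat b_l)^2\cdot\sum_{i=1}^p\frac{\kappa(\hat a_i,\hat b_i)}{\hat a_i-\hat b_i}.$$

By (2.1), the $i$th quotient is at least $1$ if $a_i>b_i$, and lies in $[-1/p,0)$ if $a_i<b_i$. The sum is therefore negative if $a<b$, and at least $1/p$ otherwise. ∎

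**Theorem 3.2.** *Let $X=\operatorname{co}\varphi(G(S))$ and $\bar x\in S$. Put $e=G(\bar x)$, $\bar\xi=\varphi(e)$ and $\lambda_i=1/(1+e_i)$. Then $\bar x$ is weakly efficient for (VP) if and only if*

$$0\in\sum_{i=1}^p\lambda_i\big\{\nabla_\xi f_i(\bar\xi,\hat e)-e_i\nabla_\xi h_i(\bar\xi,\hat e)\big\}+N_X(\bar\xi).\tag{3.4}$$

*Proof.* The sum in (3.4) is $c(e)$, and $c(e)^T\bar\xi=0$ by Lemma 3.1. So (3.4) says that $c(e)^T\varphi(G(x))\ge0$ for every $x\in S$. By Lemma 3.1, this holds exactly when no $x\in S$ has $G(x)<e$. ∎

**Remark 3.3.** Relation (3.4) has the form of the Kuhn-Tucker condition in [1, Theorem 3.2], with one index $\hat e\in Y$ and explicit positive multipliers. It requires no constraint qualification and no generalized convexity. It is a global condition in the variables $\xi$, and the numerators and denominators belonging to the index $\hat e$ vanish at $\bar\xi$.

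When the trade-offs are bounded, polynomially many functions of one variable suffice.

**Theorem 3.4.** *Let $M\ge1$, $\varepsilon=1/(3pM^2)$ and*

$$\sigma(a,b)=\sum_{i=1}^p(a_i-b_i)\,\kappa_\varepsilon(a_i,b_i).$$

*The functions $\sigma(\cdot,b)$ span a space of dimension at most $Cp^2M^2\log^2(pM)$. If $\bar x$ is $M$-properly efficient for (VP), then it minimizes $\sigma(G(\cdot),G(\bar x))$ over $S$, and every minimizer has outcome $G(\bar x)$. Conversely, if $\bar x$ minimizes this function, then it is $3pM$-properly efficient.*

*Proof.* The dimension bound follows from Lemma 2.6. The function takes the value $0$ at $\bar x$. For $x\in S$ put $\Delta=G(x)-G(\bar x)$ and $d=\max_j\Delta_j^+$.

If $\bar x$ is $M$-properly efficient and $\Delta\ne0$, then $d>0$. By (2.1),

$$\sigma(G(x),G(\bar x))\ge d^2-3\varepsilon(p-1)M^2d^2=d^2/p>0.$$

Conversely, let $\sigma(G(x),G(\bar x))\ge0$ and $\Delta_i<0$. Then (2.1) gives $\varepsilon\Delta_i^2\le2pd^2$, so $-\Delta_i\le\sqrt6\,pMd$. ∎

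## 4 Reformulation and Duality

Let $X_0$ be the convex set of all vectors $\xi=\int\varphi\,d\mu$, where $\mu$ is a compactly supported probability measure on $\mathbb R^p_+$. Define $E$ on $X_0$ as in (LFP), with the data (3.2).

For such a $\xi$ we have $\int_Yh_i(\xi,y)\,dy>0$, so $E_i(\xi)$ is a supremum over a nonempty set. By (3.2), each ratio is a weighted mean of $a_i$ over the support of $\mu$. Thus

$$\min_{a\in\operatorname{supp}\mu}a_i\le E_i(\xi)\le\max_{a\in\operatorname{supp}\mu}a_i.\tag{4.1}$$

Also $h_i(\xi,y)=0$ implies $f_i(\xi,y)=0$, so (d) holds. It follows that $E_i(\xi)\le t$ if and only if $f_i(\xi,y)\le t\,h_i(\xi,y)$ for all $y\in Y$. In particular, each $E_i$ is quasiconvex.

The next lemma shows that every mixture is dominated by one of its components.

**Lemma 4.1.** *If $\xi=\int\varphi\,d\mu\in X_0$, then some $a\in\operatorname{supp}\mu$ satisfies $a\le E(\xi)$.*

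*Proof.* Suppose not. By compactness, for every $b>E(\xi)$ close enough to $E(\xi)$, no $a\in\operatorname{supp}\mu$ satisfies $a\le b$. Each marginal of $\mu$ has at most countably many atoms, so we can choose such a $b$ with $\mu\{a:a_l=b_l\}=0$ for all $l$.

Lemma 3.1 gives $c(b)^T\varphi(a)>0$ for $\mu$-almost every $a$. Hence $c(b)^T\xi>0$. But $E(\xi)\le b$ makes every term of (3.3) nonpositive, a contradiction. ∎

For a nonempty set $A\subset\mathbb R^p_+$, put $X_A=\operatorname{co}\varphi(A)$. Let $X_A^\circ$ be the convex hull of the mean values of $\varphi$ over all nondegenerate closed cubes contained in $A+\operatorname{int}\mathbb R^p_+$. Both sets lie in $X_0$.

**Theorem 4.2.** *Let $A=G(S)$ be the outcome set of any problem (VP).*

(i) *We have $E(\varphi(a))=a$ for all $a\in\mathbb R^p_+$, and*

$$E(X_A)+\mathbb R^p_+=A+\mathbb R^p_+ .$$

*Thus (VP) and (LFP) with $X=X_A$ have the same efficient frontier. A point $\bar x$ is efficient, or weakly efficient, for (VP) exactly when $\varphi(G(\bar x))$ is so for (LFP).*

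(ii) *Problem (LFP) with $X=X_A^\circ$ is positive, and*

$$E(X_A^\circ)+\mathbb R^p_+=A+\operatorname{int}\mathbb R^p_+ .$$

*Proof.* (i) Relation (4.1) gives $E(\varphi(a))=a$, so $A\subset E(X_A)$. Lemma 4.1, applied to finitely supported measures on $A$, gives $E(X_A)\subset A+\mathbb R^p_+$. The upper images therefore agree. The remaining assertions follow, because efficiency and weak efficiency of a point depend only on its outcome and on the upper image.

(ii) For each $y\in Y$, the function $a\mapsto h_i(\varphi(a),y)$ is positive outside at most $p$ hyperplanes. Its mean over any nondegenerate cube is positive, so $h_i>0$ on $X_A^\circ\times Y$.

Every point of $X_A^\circ$ comes from a measure supported in $A+\operatorname{int}\mathbb R^p_+$. Lemma 4.1 then gives $E(X_A^\circ)\subset A+\operatorname{int}\mathbb R^p_+$. Conversely, any $e$ in this open set is the largest vertex of a small axis-parallel cube contained in it. By (4.1), the mean $\xi$ of $\varphi$ over that cube satisfies $E(\xi)\le e$. ∎

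**Corollary 4.3.** *For every nonincreasing function $v:\mathbb R^{p-1}_+\to\mathbb R_+$ there is a convex set $X\subset X_0$ such that*

$$v(e)=\min\{E_p(\xi):\ \xi\in X,\ E_i(\xi)\le e_i,\ i=1,\dots,p-1\},\qquad e\in\mathbb R^{p-1}_+ .$$

*Proof.* Apply Theorem 4.2(i) to the graph of $v$. ∎

For positive problems, the infinite index set and the loss of the boundary in Theorem 4.2(ii) are both unavoidable.

**Example 4.4.** Choose a measurable set $\Gamma\subset[0,1]$ such that $\Gamma$ and its complement have positive measure in every subinterval. Put

$$\psi(t)=2-\int_0^t(1+\mathbf 1_\Gamma),\qquad a(t)=(t,\psi(t)),\qquad U=a([0,1])+\mathbb R^2_+ .$$

Then, whatever its data and number of variables:

(i) no positive (LFP) has upper image $U$;

(ii) no positive (LFP) with finite $Y$ has an upper image whose closure is $U$.

*Proof.* Suppose that such a problem exists. No $\xi\in X$ has $E(\xi)<a(t)$. Apply Lemma 2.3 to the convex hull of the affine functions $f_i(\cdot,y)-a_i(t)h_i(\cdot,y)$. We obtain finitely many weights $\mu^t_{iy}\ge0$, with sum $1$, whose combination is nonnegative on $X$. Since $f_i\le E_ih_i$,

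$$\sum_{i,y}\mu^t_{iy}\,h_i(\xi,y)\,(E_i(\xi)-a_i(t))\ge0,\qquad\xi\in X.\tag{4.2}$$

In case (i), choose $\xi^s\in X$ with $E(\xi^s)\le a(s)$, and put $q_i(s,t)=\sum_y\mu^t_{iy}h_i(\xi^s,y)$.

In case (ii), divide $[0,1]$ into finitely many classes according to the support $\Sigma_t$ of $\mu^t$. For each $s$ choose $\xi^j\in X$ with $E_i(\xi^j)\le a_i(s)+1/j$ for $i=1,2$. Normalize the vectors $(h_i(\xi^j,y))_{(i,y)\in\Sigma_s}$ to have sum $1$, and let $u^s$ be a limit point. For $s,t$ in one class put $q_i(s,t)=\sum_y\mu^t_{iy}u^s_{iy}$.

In both cases, counting $[0,1]$ as a single class in (i), we have $q_i\ge0$ and $q_1+q_2>0$. With $\theta=q_1/(q_1+q_2)$, relation (4.2) gives, within each class,

$$\theta(s,t)(s-t)+(1-\theta(s,t))(\psi(s)-\psi(t))\ge0.\tag{4.3}$$

Each $q_i(s,t)$ is a bilinear function of a finite-dimensional vector attached to $s$ and one attached to $t$. By continuity and the Lindelöf property, $[0,1]$ is a countable union of sets $T$, each inside one class, such that $\theta$ varies by at most $1/10$ on $T\times T$. By Baire's theorem, one such $T$ is dense in an interval.

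For $s>t$ in $T$, put $m=(\psi(t)-\psi(s))/(s-t)$. Then (4.3) gives $\theta(t,s)\le m/(1+m)\le\theta(s,t)$. By continuity, $m/(1+m)$ varies by at most $1/10$ over all chords in that interval. But $\psi'$ takes both values $-1$ and $-2$ there, so $m/(1+m)$ approaches both $1/2$ and $2/3$. This is a contradiction. ∎

Returning to the data (3.2), we associate with (VP) the dual problem

$$\text{(FD)}\qquad\max\ e\quad\text{s.t.}\quad e\in\mathbb R^p_+,\quad c(e)^T\xi\ge0\ \text{ for all }\xi\in X_{G(S)}.$$

Problem (VP) enters (FD) only through one convex cone in $\mathbb R^N$. A feasible point $e$ is weakly efficient for (FD) if no feasible $e'$ satisfies $e'>e$.

**Theorem 4.5.**

(i) (Weak duality) *If $x\in S$ and $e$ is feasible for (FD), then $G(x)<e$ does not hold.*

(ii) (Strong duality) *If $\bar x$ is weakly efficient for (VP), then $G(\bar x)$ is weakly efficient for (FD).*

(iii) (Converse duality) *If $e$ is weakly efficient for (FD), then $e$ lies in the closure of $G(S)+\mathbb R^p_+$. If this set is closed, some weakly efficient solution $\bar x$ of (VP) satisfies $G(\bar x)\le e$.*

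*Proof.* By Lemma 3.1, a vector $e\in\mathbb R^p_+$ is feasible for (FD) exactly when no $x\in S$ has $G(x)<e$. This proves (i). It also shows that $G(\bar x)$ is feasible in (ii), while every $e>G(\bar x)$ is infeasible.

In (iii), every $e'>e$ is infeasible, and so belongs to the upper image. Hence $e$ lies in its closure. Any $\bar x$ with $G(\bar x)\le e$ is weakly efficient by (i). ∎

## 5 The Number of Variables

By Theorem 4.2, both $O\mapsto X_O$ and $O\mapsto X_O^\circ$ define universal liftings. We now show that the base $3$ in (3.1) is optimal among all universal liftings.

Write $|\cdot|$ for Lebesgue measure, and regard $\mathbb R^0$ as a point of measure one. Let $D\subset\mathbb R^m$ be a Borel set of positive measure, and fix an index $l$. We write points as $(a',c)$, where $c$ is the $l$th coordinate, and put $D_c=\{a':(a',c)\in D\}$.

A Borel map $u:D\to\mathbb R^r$ is called *$l$-regular* if there is an integer $d$ such that, for almost every $c$ with $|D_c|>0$:

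- the span $L_c$ of $\{u(a',c):a'\in D_c\}$ has dimension $d$;
- each proper subspace of $L_c$ contains $u(a',c)$ only for a null set of $a'\in D_c$.

Restriction to a Borel subset of positive measure preserves $l$-regularity.

**Lemma 5.1.** (i) *Every Borel map $u:D\to\mathbb R^r$ is $l$-regular on some Borel subset of positive measure.*

(ii) *Let $u$ and $\beta$ be $l$-regular on $D$, with spans $L_c$ and $M_c$. For almost every $c$ with $|D_c|>0$, every nonzero bilinear form $\Lambda$ on $L_c\times M_c$ satisfies $\Lambda(u(a',c),\beta(b',c))\ne0$ for almost every $(a',b')\in D_c^2$.*

*Proof.* (i) Let $d$ be the least integer for which some Borel set $D'\subset D$ of positive measure has $\dim\operatorname{span}u(D'_c,c)\le d$ for all $c$. Fix such a $D'$. The case $d=0$ is trivial.

For $1\le j\le d$, consider the tuples $(a^1,\dots,a^j,c)$ with all $a^i\in D'_c$ and

$$u(a^j,c)\in\operatorname{span}\{u(a^i,c):i<j\}.$$

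Suppose that they form a set of positive measure. By Fubini's theorem we can fix $a^1,\dots,a^{j-1}$ so that the remaining pairs $(a^j,c)$ form a subset of $D'$ of positive measure. Its slices have spans of dimension less than $d$, contrary to minimality.

Hence, for almost every $c$, almost every $d$-tuple in $D'_c$ has linearly independent images. This gives both conditions of regularity.

(ii) The vectors $v\in L_c$ with $\Lambda(v,\cdot)=0$ form a proper subspace of $L_c$. For every other $v$, the kernel of $\Lambda(v,\cdot)$ is a proper subspace of $M_c$. Apply regularity and Fubini's theorem. ∎

**Lemma 5.2.** *Let $D\subset\mathbb R^m$ be a Borel set of positive measure, let $u,\beta:D\to\mathbb R^r$ be Borel maps, and put $K(a,b)=\beta(b)^Tu(a)$. Suppose that, for each $l$, $K$ vanishes almost everywhere on $D^2\cap\{a_l=b_l\}$, with respect to Lebesgue measure on that hyperplane.*

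(i) *If $m\ge1$ and $K>0$ almost everywhere on $D^2\cap\{a_m>b_m\}$, then $r\ge2\cdot3^{m-1}$.*

(ii) *If $K>0$ almost everywhere on $D^2$, then $r\ge3^m$.*

*Proof.* Statement (ii) is clear for $m=0$. Assume (ii) in dimension $m-1$. We prove both statements in dimension $m$, slicing by the last coordinate.

Shrink $D$ so that $D$, $u$ and $\beta$ are bounded and both maps are $m$-regular. Let their spans $L_c$ and $M_c$ have dimensions $d$ and $d'$. Call $c$ *good* if $|D_c|>0$, the regularity conditions for both maps hold at $c$, and $L_c\perp M_c$. Since $K$ vanishes almost everywhere on $\{a_m=b_m\}$, Lemma 5.1(ii) shows that almost every $c$ with $|D_c|>0$ is good.

*Choice of nearby slices.* The map

$$c\mapsto\big(\mathbf 1_{D_c},\ \mathbf 1_{D_c}u(\cdot,c),\ \mathbf 1_{D_c}\beta(\cdot,c)\big)$$

is measurable with values in a separable $L^1$ space. So, for almost every $c$, each neighbourhood of the image of $c$ has a preimage of positive measure. Fix a good $c$ with this property.

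We can then choose good values $s_j>t_j$ whose images converge to that of $c$, while the pairs $(s_j,t_j)$ and $(t_j,s_j)$ avoid any prescribed null set. Put

$$K_{st}(a',b')=K((a',s),(b',t)),\qquad (a',b')\in D_s\times D_t .$$

By Fubini's theorem we may arrange that $K_{s_jt_j}$ is positive almost everywhere, and vanishes almost everywhere on each hyperplane $a'_l=b'_l$, $l<m$. In case (ii) we arrange the same for $K_{t_js_j}$.

After passing to a subsequence, the $L^1$ convergence also holds almost everywhere. Thus, for $a'$ in a set $D^*\subset D_c$ of full measure, $a'$ eventually belongs to $D_{s_j}\cap D_{t_j}$, and the values of $u$ and $\beta$ at $(a',s_j)$ and $(a',t_j)$ tend to their values at $(a',c)$.

*Proof of (i).* For large $j$, the set $D_{s_j}\cap D_{t_j}$ has positive measure. On it, $K_{s_jt_j}$ factors through $L_{s_j}$ and also through $M_{t_j}$. The induction hypothesis gives

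$$d\ge3^{m-1},\qquad d'\ge3^{m-1}.$$

Since $L_c\perp M_c$, we obtain $r\ge d+d'\ge2\cdot3^{m-1}$.

*Proof of (ii).* Put $L=L_c$, $M=M_c$ and $H=(L\oplus M)^\perp$. It remains to show that $\dim H\ge3^{m-1}$.

Bases of $L$ and $M$ can be chosen among the values of $u(\cdot,c)$ and $\beta(\cdot,c)$ on $D^*$. Hence $L_{s_j},L_{t_j}\to L$ and $M_{s_j},M_{t_j}\to M$. For large $j$ and $s\in\{s_j,t_j\}$, the orthogonal projections $\pi_L:L_s\to L$ and $\pi_M:M_s\to M$ are therefore invertible. Denote their inverses, as maps into $\mathbb R^r$, by $P_s$ and $Q_s$. With $A_{st}=Q_t^TP_s:L\to M$, we have

$$K_{st}(a',b')=\big(\pi_M\beta(b',t)\big)^TA_{st}\,\pi_Lu(a',s).\tag{5.1}$$

Since $L_s\perp M_s$, we have $A_{ss}=0$, and likewise $A_{tt}=0$. Hence

$$A_{st}+A_{ts}=-(Q_s-Q_t)^T(P_s-P_t).$$

The range of $P_s-P_t$ lies in $M\oplus H$, and that of $Q_s-Q_t$ lies in $L\oplus H$. Only the components in $H$ contribute to the product, so

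$$\operatorname{rank}(A_{st}+A_{ts})\le\dim H.\tag{5.2}$$

Put $\rho_j=\|A_{s_jt_j}\|+\|A_{t_js_j}\|$, which is positive by (5.1). Along a subsequence, $A_{s_jt_j}/\rho_j\to A^+$ and $A_{t_js_j}/\rho_j\to A^-$. These limits are not both zero, and (5.2) gives $\operatorname{rank}(A^++A^-)\le\dim H$.

By (5.1), the kernels

$$K^\pm(a',b')=\beta(b',c)^TA^\pm u(a',c)$$

are the pointwise limits on $D^*\times D^*$ of $K_{s_jt_j}/\rho_j$ and $K_{t_js_j}/\rho_j$. They are therefore nonnegative almost everywhere, and vanish almost everywhere on each hyperplane $a'_l=b'_l$. By Lemma 5.1(ii), at least one of them is nonzero almost everywhere.

So $K^++K^-$ satisfies the hypotheses of (ii) in dimension $m-1$, and it factors through the range of $A^++A^-$. The induction hypothesis gives $\dim H\ge3^{m-1}$. Thus $r=d+d'+\dim H\ge3^m$. ∎

**Theorem 5.3.** *The least dimension $N(p)$ of a universal lifting satisfies*

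$$2\cdot3^{p-1}-1\le N(p)\le C\,3^pp^2\log^2p.$$

*Proof.* The upper bound follows from Theorem 4.2 and (3.1). Consider any universal lifting of dimension $N$.

*Step 1: separation.* Let $\mathcal R$ be the family of open axis-parallel cubes with rational vertices and closure in $(0,\infty)^p$. For $R\in\mathcal R$, choose $\xi_R\in X(R)$ such that $E(\xi_R)$ is at most the centre of $R$. Put $v_R=(1,\xi_R)\in\mathbb R^{N+1}$.

Choose $Q\in\mathcal R$ for which $V=\operatorname{span}\{v_R:R\subset Q\}$ has the least dimension. From now on we use only cubes of $\mathcal R$ inside $Q$. By minimality, the vectors $v_R$ with $R$ inside any one such cube already span $V$.

For $b\in Q$, put $O_b=\{a>0:a\not\le b\}$ and

$$\mathcal R^-_b=\{R:\operatorname{cl}R\subset\{a:a<b\}\},\qquad\mathcal R^+_b=\{R:\operatorname{cl}R\subset O_b\}.$$

Both families are nonempty. By quasiconvexity, $E<b$ on $\operatorname{co}\{\xi_R:R\in\mathcal R^-_b\}$. The set $\operatorname{co}\{\xi_R:R\in\mathcal R^+_b\}$ lies in $X(O_b)$, where $E\le b$ never holds. The two hulls are disjoint, so they can be properly separated [16, Theorem 11.3]. Hence there is a unit vector $\beta\in V$ with

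$$\beta^Tv_R\le0\quad(R\in\mathcal R_b^-),\qquad\beta^Tv_R\ge0\quad(R\in\mathcal R_b^+).\tag{5.3}$$

For fixed $R$, the conditions $R\in\mathcal R_b^\pm$ are open in $b$. The pairs $(b,\beta)$ satisfying (5.3) therefore form a relatively closed set, and Lemma 2.4 gives a Borel choice $\beta(b)$.

*Step 2: a limit kernel.* Choose a Borel set $D\subset Q$ of positive measure for which $W=\operatorname{span}\beta(D)$ has the least dimension. Then, for each nonzero $u\in W$, we have $\beta(b)^Tu\ne0$ for almost every $b\in D$.

Let $\pi$ be the orthogonal projection onto $W$. Since $\{0\}\ne W\subset V$, every cube contains some $R$ with $\pi v_R\ne0$. For $a\in Q$, consider all limits of $\pi v_R/\|\pi v_R\|$ along sequences of such cubes converging to $\{a\}$ in the Hausdorff distance. This set-valued map has nonempty values and a closed graph. Let $u(a)$ be a Borel selection, and put $K(a,b)=\beta(b)^Tu(a)$ on $D^2$.

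The kernel $K$ is nonzero almost everywhere. Passing to the limit in (5.3) gives

$$K(a,b)\le0\ \text{ if } a<b,\qquad K(a,b)\ge0\ \text{ if } a\not\le b.\tag{5.4}$$

*Step 3: zeros of the kernel.* By Lusin's theorem and the density theorem, shrink $D$ so that $u|_D$ is continuous and every point of $D$ is a density point. Each $a\in D$ is then a limit of points of $D$ strictly below $a$, and also of points of $D$ strictly above $a$. From (5.4) we obtain

$$K(a,b)=0\quad\text{if } a\le b\text{ and } a_l=b_l\text{ for some } l.\tag{5.5}$$

Shrink $D$ again, by Lemma 5.1(i), so that $u$ and $\beta$ are $l$-regular for every $l$. Fix $l$. Whenever $|D_c|>0$, the set $\{(a',b')\in D_c^2:a'\le b'\}$ has positive measure, by the density theorem. The kernel vanishes there by (5.5). Lemma 5.1(ii) then gives $L_c\perp M_c$ for almost every such $c$.

Thus $K$ vanishes almost everywhere on $D^2\cap\{a_l=b_l\}$ for every $l$. By Step 2, it is positive almost everywhere on $D^2\cap\{a_p>b_p\}$. Lemma 5.2(i) gives $N+1\ge2\cdot3^{p-1}$. ∎

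**Remark 5.4.** The lower bound assumes no fractional structure, continuity or measurability of the lifting. It does use a common objective and the monotonicity of $O\mapsto X(O)$. We do not know whether polynomially many variables always suffice when the objective may be adapted to one given problem.
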